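# Probabilistic PCA with EM: Global Convergence and Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm for probabilistic principal component analysis is a textbook method for fitting a latent variable model. Its stationary points were classified in the late 1990s, but, to our knowledge, there is no bound on the number of iterations it needs to maximize the likelihood from a random start. We prove such bounds for the unmodified algorithm, with any number $k$ of components, learned noise variance, and any sample covariance of rank greater than $k$. Let $\kappa$ be the ratio of the top eigenvalue to the optimal noise variance, and let $k$ be at most half the dimension. From a random start, the log-likelihood error after $t$ steps is $\widetilde O(k\kappa/t)$. No eigengap is needed, and the bound is tight up to logarithms. If the relative eigengap $\Delta$ is positive, EM reaches accuracy $\epsilon$ in $O((\kappa+1/\Delta)\log(1/\epsilon))$ steps after a polynomial burn-in. This matches its linearized rate on every instance, up to a constant. We also determine exactly which starting points lead to the global maximum. The proof uses an attracting region and a potential built from leading principal minors, which controls components that first collapse and later recover.

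## 1 Introduction

**The problem.** Probabilistic PCA (PPCA) models an observation in $\mathbb R^d$ as $Wz+\xi$, where $W\in\mathbb R^{d\times k}$, $1\le k<d$, and $z\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,vI_d)$ are independent. For a sample covariance $S\succeq0$, maximum likelihood amounts to minimizing
$$
L(W,v)=\log\det C+\operatorname{tr}(C^{-1}S),\qquad C=WW^\top+vI .
$$
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_1,\dots,u_d$. We assume $\lambda_{k+1}>0$, since otherwise $L$ is unbounded below. Write $U=[u_1,\dots,u_k]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Tipping and Bishop [TB99] proved that the minimum $L_\star$ of $L$ is attained at
$$
v_\star=\frac1{d-k}\sum_{i>k}\lambda_i,\qquad W_\star=U(\Lambda-v_\star I)^{1/2}.
$$
Thus $L_\star=\log\det\Lambda+(d-k)\log v_\star+d$. We study how long EM takes to approach this value.

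**Some history.** EM for PPCA is due to Roweis [Row98] and to Tipping and Bishop [TB99]. The latter showed that suboptimal stationary points are not local maxima of the likelihood. The column span of the iterate follows subspace iteration, and EM is widely expected to find the global maximum. It is also known to be slow when the noise is small [PWH05].

**Why study EM for this model?** PPCA is among the simplest models with several continuous latent variables. Its EM iteration underlies algorithms for mixtures of PPCA and for PCA with missing data. It also has a feature that makes global analysis difficult: all components share one learned noise variance. While that variance is too large, weak components are treated as noise and shrink geometrically. They can recover only after stronger components have lowered it. The iterate can therefore be close to a saddle point even when its span is exactly right.

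**The question.** Does randomly initialized EM maximize the PPCA likelihood in polynomially many steps, and at what rate? The absence of spurious local maxima does not settle this, since passing a chain of saddle points can take exponential time [DJL+17]. Table 1 summarizes what was known.

| Work | Setting | Conclusion | Iteration bound for general PPCA |
|---|---|---|---|
| [Wu83], [KKS21] | General EM; exponential families | Stationarity | None for the global maximum |
| [Row98] | Zero-noise limit | Principal subspace | None |
| [TB99] | PPCA, any $k$ | Classification of stationary points | None |
| [DKD22] | One latent variable, correct model | Global convergence | None |
| This work | PPCA, any $k$, arbitrary data | Global convergence, exact basin | Gap-free and linear rates |

*Table 1: Guarantees for EM in linear Gaussian latent variable models.*

**Contributions.** We answer the question with a gap-free bound (Theorem 1) and a global linear rate (Theorem 2). Theorem 3 gives lower bounds for both rates. The algorithm is not modified, and the data need not follow the model. The main new ingredient is a potential function that bounds the sum of the likelihood errors along the trajectory, including the time spent near saddle points.

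**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 explains the mechanism in a diagonal special case. Section 5 presents the general argument as a sequence of lemmas. The appendices contain the proofs.

## 2 Main Results

**The EM iteration.** Given $(W,v)$ with $v>0$, set
$$
M=W^\top W+vI,\qquad X=vM^{-1},\qquad F=WM^{-1}=C^{-1}W,\qquad N=X+F^\top SF .
$$
Here $X$ is the posterior covariance of $z$, and $N$ is its posterior second moment averaged over the data. One EM step [TB99] is
$$
W^+=SFN^{-1},\qquad v^+=\frac1d\operatorname{tr}\big(S-W^+NW^{+\top}\big). \tag{1}
$$
We denote the iterates by $(W_t,v_t)$ and the error by $\mathcal E_t=L(W_t,v_t)-L_\star$. The bounds involve
$$
\kappa=\frac{\lambda_1}{v_\star},\qquad \Delta=1-\frac{\lambda_{k+1}}{\lambda_k},\qquad \delta=1-\frac{v_\star}{\lambda_k}\ge\Delta,\qquad \rho=\frac d{d-k}.
$$
We write $a\lesssim b$ if $a\le c\rho^{c}\,b$ for an absolute constant $c$. When $k\le d/2$ we have $\rho\le2$, so the hidden factor is absolute. Matrix norms are operator norms unless marked otherwise.

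Call a start *nondegenerate* if $U^\top W_0$ is invertible. For such a start, let $\chi$ be the ratio of the largest to the smallest of
$$
\lambda_1,\qquad v_0,\qquad \|W_0\|^2,\qquad \sigma_{\min}(U^\top W_0)^2 .
$$
Put $m=1$ if $\|W_0\|^2\le3v_0$, and $m=2$ otherwise. Our reference random start is
$$
v_0=\operatorname{tr}(S)/d,\qquad W_0=\sqrt{v_0}\;\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}, \tag{2}
$$
where $\mathsf G\in\mathbb R^{d\times k}$ has independent standard Gaussian entries. This start has $m=1$ and is almost surely nondegenerate. It satisfies $\chi\le 8d^2k^4/p^3$ with probability at least $1-p$ (Appendix B.3).

**Theorem 1 (Gap-free convergence).** *From every nondegenerate start, for all $T\ge1$,*
$$
\mathcal E_T\lesssim\frac{k\,\kappa^{m}}{T}\,\log^3(ek\rho\kappa\chi T).
$$

For $k\le d/2$, the start (2) therefore gives error $\epsilon$ after $\widetilde O(k\kappa/\epsilon)$ steps. The dimension enters only through logarithms. Repeated eigenvalues are allowed, including $\lambda_k=\lambda_{k+1}$ and the over-specified case $\lambda_k=v_\star$.

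With an eigengap, convergence becomes linear.

**Theorem 2 (Global linear convergence).** *Suppose $\Delta>0$ and the start is nondegenerate. Let $\ell_\star=\log(ek\rho\kappa\chi/\delta)$. For every $\epsilon\in(0,1)$ there is*
$$
t_\epsilon\lesssim\underbrace{\frac{k\kappa^m}{\delta^2}\,\ell_\star^3}_{\text{burn-in}}+\underbrace{\Big(\kappa+\frac1\Delta\Big)\Big(\ell_\star+\log\frac1\epsilon\Big)}_{\text{linear phase}}
$$
*such that, for all $t\ge t_\epsilon$,*
$$
\mathcal E_t\le\epsilon,\qquad \|W_tW_t^\top-W_\star W_\star^\top\|\le\epsilon\lambda_1,\qquad |v_t-v_\star|\le\epsilon v_\star .
$$
*The sequence $W_t$ itself converges. Conversely, if $U^\top W_0$ is singular, then $W_tW_t^\top$ does not converge to $W_\star W_\star^\top$.*

**Sharpness.** Both rates reflect the actual behavior of EM.

**Theorem 3 (Lower bounds).**

*(a) For all integers $k,T\ge1$ and every $\lambda\ge32$, there is an instance with $d\ge2k$ and $\kappa\in[\lambda/2,\lambda]$ on which the start (2) gives $\mathbb E\,\mathcal E_T\ge k\kappa/(128T)$.*

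*(b) For every $S$ with $\Delta>0$, the Jacobian of (1) at $(W_\star,v_\star)$ has the eigenvalue $1-\Delta$, and it has an eigenvalue in $[1-2/\kappa,\,1)$.*

By (a), Theorem 1 is tight up to logarithms for the random start. By (b), the linearized iteration has a decaying mode whose eigenvalue $\mu$ satisfies $1/(1-\mu)\ge\max\{1/\Delta,\kappa/2\}$. This is the coefficient of $\log(1/\epsilon)$ in Theorem 2, up to the hidden factor.

## 3 Related Work

**Linear Gaussian latent variable models.** The closest works are [Row98] and [TB99], which introduce (1). We use the formula for $L_\star$ from [TB99]. The relation between the zero-noise limit of EM and the power method is also discussed in [LBB23]. Petersen, Winther and Hansen [PWH05] analyze the slowdown of EM at low noise. The second eigenvalue in Theorem 3(b) is an instance of that phenomenon, computed by the classical information-matrix method of [DLR77]. Dagan, Kandiros and Daskalakis [DKD22] prove global convergence of EM for a correctly specified Gaussian model with one latent variable. Datta, Gagnon and Maire [DGM25] study coordinate ascent variational inference for Bayesian PCA, a different iteration, and relate its one-component case to the power method.

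**General and global analyses of EM.** EM increases the likelihood [DLR77], and its limit points are stationary under regularity conditions [Wu83]. Kunstner, Kumar and Schmidt [KKS21] use a mirror descent interpretation to obtain an $O(1/t)$ rate for a stationarity measure. Theorem 1 instead bounds the error relative to the global optimum. Global rates are known for symmetric two-component mixtures of Gaussians [DTZ17, WZ19] and of linear regressions [KQC+19].

**Iterative eigenvector methods.** Gap-free estimates for subspace iteration are standard [MM15], and Lemma 3 is one such estimate. Jedra and Shah [JS25] analyze preconditioned gradient descent for rank-one approximation by separating direction from length. They show that the length approximately follows Heron's square-root recursion, and they use the arithmetic–geometric mean inequality to confine it to an attracting region. We use the same separation, and Lemma 2 uses a matrix form of that inequality. Our potential is related to the relative entropy used for exponentiated gradient methods [KW97] and to determinant potentials for stochastic subspace iteration [DOR15].

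## 4 Building Intuition with Aligned Loadings

Suppose $W=U\operatorname{diag}(w_1,\dots,w_k)$ with all $w_j>0$, so the span is already correct. Put $c_j=w_j^2+v$. Then (1) becomes
$$
w_j^+=A_jw_j,\qquad A_j=\Big(\frac v{\lambda_j}+\frac{w_j^2}{c_j}\Big)^{-1},\qquad d\,v^+=v\sum_{j\le k}A_j+(d-k)v_\star. \tag{3}
$$

**Proposition 1.** *In this setting:*

1. *$w_j^+\le(\lambda_j/v)\,w_j$.*
2. *$\sqrt{\lambda_j}/w_j^+=s+x/s\ge2\sqrt x$, where $x=v/c_j$ and $s=\sqrt{\lambda_j}\,w_j/c_j$.*
3. *$(A_j-1)(c_j-v_\star)+(A_j^{-1}-1)(\lambda_j-v_\star)=-\dfrac{(A_j-1)^2}{A_j}\Big(v_\star+\dfrac{\lambda_jw_j^2}{v}\Big)$.*

*Proof.* The first two claims follow by substitution in (3). For the third, let $G=1-A_j^{-1}=v(\lambda_j-c_j)/(\lambda_jc_j)$. The left side equals $GA_j[c_j-\lambda_j+G(\lambda_j-v_\star)]$. Now substitute $c_j-\lambda_j=-G\lambda_jc_j/v$. ∎

The first claim describes the collapse: component $j$ shrinks whenever $v>\lambda_j$. The second is twice a Heron step for $\sqrt x$, and it limits the overshoot when a component grows.

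The third claim identifies a useful potential,
$$
\sum_{j\le k}\Big(\frac{w_j^2}2-(\lambda_j-v_\star)\log w_j\Big)+d\,(v-v_\star\log v).
$$
Its increment is at most the sum of the left sides in claim 3, minus $(d-k)(v-v_\star)^2/v$, plus terms controlled by the likelihood gain. The logarithms register the growth of a tiny component even while the likelihood hardly moves.

In general, $WW^\top$ does not commute with $S$, and without an eigengap we cannot wait for the span to converge. The next section handles both issues.

## 5 Convergence Analysis for General Starts: Establishing Theorems 1 and 2

Fix a nondegenerate start and a horizon $T\ge1$. Define
$$
\underline v=v_\star/\rho,\qquad \bar\kappa=\lambda_1/\underline v=\rho\kappa,\qquad \ell=\log(ek\bar\kappa\chi T).
$$
We usually omit the index $t$ and write $+$ for $t+1$. Let $Z=WW^\top$, and let $g=\mathcal E-\mathcal E^+$ be the gain of one step.

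The update can be written as
$$
W^+=SWJ^{-1},\qquad J=NM=vI+F^\top SW. \tag{4}
$$
Hence $U^\top W^+=\Lambda U^\top WJ^{-1}$, and the rank of $U^\top W_t$ is constant.

Let $Q$ be an orthonormal basis of the range of $W$. Define the $k\times k$ matrices
$$
B=Q^\top SQ,\quad P=Q^\top ZQ,\quad K=P+vI,\quad \pi=I-vK^{-1},\quad A=(vB^{-1}+\pi)^{-1}.
$$
All are positive definite, and $\pi\preceq I$. The eigenvalues $b_1\ge\dots\ge b_k$ of $B$ satisfy $b_i\le\lambda_i$ by interlacing. Put $\zeta=\sum_{i\le k}(\lambda_i-b_i)$. Finally, let
$$
\psi(s)=s-1-\log s,\qquad D(B,K)=\operatorname{tr}(K^{-1}B)-k-\log\det(K^{-1}B).
$$

**Lemma 1 (One step).** *For every $t\ge0$:*

*(i) $\underline v\le v^+\le\operatorname{tr}(S)/d$. In particular, $v^+\le\lambda_1$ and $|v^+-v_\star|\le k\lambda_1/d$.*

*(ii) $g\ge v^{-1}\|(W^+-W)N^{1/2}\|_F^2+d\,\psi(v^+/v)\ge0$.*

*(iii) $Q^\top W^+=AQ^\top W$, and there is $\omega$ with $0\le\omega\le\|(W^+-W)N^{1/2}\|_F^2$ such that*
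$$
d(v^+-v)=v\operatorname{tr}(A-I)+(d-k)(v_\star-v)+\zeta-\omega .
$$

*(iv) $\mathcal E=D(B,K)+(d-k)\psi(v_\star/v)+\zeta/v-\sum_{i\le k}\log(\lambda_i/b_i)$.*

**Step 1. An attracting region.** After finitely many steps, the signal covariance $Z$ never exceeds the data covariance.

**Lemma 2.** *We have $Z_t\preceq\chi S$ for all $t\ge1$. There is $t_1$, with $1\le t_1\lesssim\kappa\log(e\bar\kappa\chi)$, such that for all $t\ge t_1$,*
$$
Z\preceq S,\qquad \operatorname{tr}\big((A-I)^2P\big)\le\|W^+-W\|_F^2\le\tfrac43\,v\,g. \tag{5}
$$
*If $m=1$, one can take $t_1=1$.*

**Step 2. Alignment of the span.** Let $U_\perp$ and $\Lambda_\perp$ collect the remaining eigenvectors and eigenvalues of $S$. Define
$$
\Upsilon=(U^\top W)^{-1},\qquad \Xi=W\Upsilon=U+U_\perp\Theta .
$$

**Lemma 3.** *For all $t\ge0$, we have $\Theta_t=\Lambda_\perp^t\Theta_0\Lambda^{-t}$, $\|\Xi_t\|^2\le\chi$, and*
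$$
1-b_i/\lambda_i\le\|\Theta_t\|^2\le\chi(1-\Delta)^{2t}\qquad(i\le k).
$$
*For $1\le t\le T$, we also have $1-b_i/\lambda_i\le2\ell/t$.*

**Step 3. A potential that tracks collapsed components.** Let $\Gamma=(U^\top ZU)^{-1}=\Upsilon^\top\Upsilon$, and let $\Gamma_j$ be its leading $j\times j$ block. Take the nonnegative weights $a_j=\lambda_j-\lambda_{j+1}$ for $j<k$ and $a_k=\lambda_k-v_\star$. Define
$$
\phi_j=\tfrac12\log\det(\lambda_1\Gamma_j),\qquad \Phi=\sum_{j\le k}a_j\phi_j,\qquad
\Psi=\Phi+\tfrac12\|W\|_F^2+d\,v_\star\psi(v/v_\star).
$$
For aligned loadings, this is the potential of Section 4 up to an additive constant. For $t\ge t_1$ we have $\Gamma\succeq I/\lambda_1$, so $\Psi\ge0$.

**Lemma 4 (Leading minors).** *For $t\ge t_1$,*
$$
\Phi^+-\Phi\le\operatorname{tr}\big[(A^{-1}-I)(B-v_\star I)\big]+v\sum_{i\le k}\Big(\frac{\lambda_i}{b_i}-1\Big)+\sum_{j<k}a_j\varepsilon_{j,t},
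$$
*where $\varepsilon_{j,t}=k\min\{\ell,\;14\bar\kappa^4\sqrt\chi\,(\lambda_{k+1}/\lambda_j)^t\}$.*

The error $\varepsilon_{j,t}$ lasts a long time when $\lambda_j$ is close to $\lambda_{k+1}$. Such indices have small total weight, and the full determinant $j=k$ incurs no such error. This is why no eigengap is needed.

The next lemma is the matrix counterpart of Proposition 1(3).

**Lemma 5 (Dissipation).** *For $t\ge t_1$,*
$$
\operatorname{tr}\big[(A-I)(K-v_\star I)+(A^{-1}-I)(B-v_\star I)\big]\le-\frac{\underline v}3D(B,K)+\frac23\operatorname{tr}\big((A-I)^2P\big).
$$

Combining these estimates gives the central inequality.

**Lemma 6.** *For $\max\{t_1,4\ell\}\le t\le T$,*
$$
\frac{\underline v}3\,\mathcal E_t\le\Psi_t-\Psi_{t+1}+3\rho\,v_tg_t+\frac{8k\lambda_1\ell}t+\sum_{j<k}a_j\varepsilon_{j,t}.
$$

**Step 4. Linear convergence near the optimum.** Once the error is below a constant multiple of $\delta^2$, no component is collapsed. The gain then controls the error.

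**Lemma 7.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. If $\delta>0$, $t\ge t_1$, $\mathcal E\le c_0\delta^2$ and $\zeta/\underline v\le c_0\delta^2$, then*
$$
\mathcal E\lesssim\Big(\kappa+\frac1\delta\Big)g+\frac\zeta{\underline v},\qquad
\frac{\|K-B\|^2}{\lambda_1^2}+\Big(\frac v{v_\star}-1\Big)^2\lesssim\mathcal E+\frac\zeta{\underline v}.
$$

**Step 5. Combining the estimates.** Summing Lemma 6 and using the monotonicity of $\mathcal E_t$ gives Theorem 1. That theorem and Lemma 3 bring the iterates within the scope of Lemma 7, which gives Theorem 2. The lemmas are proved in Appendix A and the two theorems in Appendix B.

## 6 Conclusion

EM for PPCA maximizes the likelihood from every nondegenerate start. For the random start (2) and $k\le d/2$, we determined its worst-case gap-free rate up to logarithms. Under an eigengap, our global linear rate matches the linearized rate up to a constant. We do not know whether the burn-in in Theorem 2 is optimal, or whether the extra factor $\kappa$ for large initial loadings is necessary. The proof relies on the span following subspace iteration exactly, so factor analysis and missing data would need further ideas.

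## A Proofs of the Lemmas

We use the identities
$$
\Pi:=WF^\top=I-vC^{-1}=Q\pi Q^\top,\qquad FF^\top=C^{-1}-vC^{-2}.
$$
The second gives $\|F\|^2\le1/(4v)$.

### A.1 Proof of Lemma 1

(i) Since $N\succeq F^\top SF$, we have $W^+NW^{+\top}=SFN^{-1}F^\top S\preceq S$. This matrix is positive semidefinite of rank at most $k$, so its trace lies in $[0,\operatorname{tr}\Lambda]$. This gives the two bounds on $v^+$. For the last claim, note that $v_\star-\underline v=kv_\star/d$ and $\operatorname{tr}(S)/d\le v_\star+k\lambda_1/d$.

(ii) Up to an additive constant, $-2$ times the expected complete-data log-likelihood per sample is
$$
\mathcal F(W',v')=d\log v'+\frac{\operatorname{tr}S-2\operatorname{tr}(W'^\top SF)+\operatorname{tr}(W'NW'^\top)}{v'}
=d\log v'+\frac{d\,v^++\|(W'-W^+)N^{1/2}\|_F^2}{v'}.
$$
The EM inequality [DLR77] states that $g\ge\mathcal F(W,v)-\mathcal F(W^+,v^+)$, which is the claim.

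(iii) Write $W=QR$. Then $RM^{-1}R^\top=\pi$, so
$$
RJR^{-1}=vI+\pi B. \tag{6}
$$
By (4), $Q^\top W^+=B(vI+\pi B)^{-1}R=AR$. Since $W^+N=SF$,
$$
Q^\top W^+NW^{+\top}Q=BRM^{-1}R^\top A=B\pi A=B-vA .
$$
Set $\omega=\|(I-QQ^\top)W^+N^{1/2}\|_F^2$. It satisfies the stated bound because $(I-QQ^\top)W=0$. Now
$$
d\,v^+=\operatorname{tr}S-\operatorname{tr}(B-vA)-\omega,\qquad \operatorname{tr}S-\operatorname{tr}B=(d-k)v_\star+\zeta,
$$
and the identity follows.

(iv) The matrix $C$ acts as $K$ on the range of $Q$ and as $vI$ on its orthogonal complement. Therefore
$$
L=\log\det K+\operatorname{tr}(K^{-1}B)+(d-k)\log v+\frac{(d-k)v_\star+\zeta}v. \tag{7}
$$
Subtract $L_\star$. ∎

### A.2 Proof of Lemma 2

Let $Y=F^\top SF\succ0$, so that $N=X+Y$. We have
$$
W^+=S^{1/2}\,(S^{1/2}FN^{-1}),\qquad \|S^{1/2}FN^{-1}\|^2=\|N^{-1}YN^{-1}\|.
$$
Hence $NY^{-1}N\succeq\beta I$ implies $\beta Z^+\preceq S$. Moreover,
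$$
NY^{-1}N=Y+2X+XY^{-1}X=4X+(Y-X)Y^{-1}(Y-X). \tag{8}
$$
For $t\ge1$, let $\beta_t$ be the largest $\beta\le1$ such that $\beta Z_t\preceq S$. The last expression in (8) gives
$$
\beta_1\ge\min\Big\{1,\frac{4v_0}{\|W_0\|^2+v_0}\Big\}\ge\frac1\chi .
$$
In particular, $\beta_1=1$ when $m=1$.

Let $t\ge1$ and $\beta=\beta_t$. Since $F^\top W=I-X$, we have $Y\succeq\beta F^\top ZF=\beta(I-X)^2$. Since $\|W\|^2\le\lambda_1/\beta$ and $v\ge\underline v$, we have $xI\preceq X\preceq I$ with $x=\beta/(2\bar\kappa)$. The function $s\mapsto2s+\beta(1-s)^2$ is increasing on $[0,1]$. The middle expression in (8) therefore gives
$$
\beta_{t+1}\ge\min\{1,\;\beta+2x(1-\beta)+\beta x^2\}.
$$
So $\beta_t$ is nondecreasing, and it reaches $1$ in three stages:

- While $\beta\le1/2$, it grows by a factor of at least $1+1/(2\bar\kappa)$ per step.
- Once $\beta\ge1/2$, the quantity $1-\beta$ is multiplied by at most $1-1/(2\bar\kappa)$ per step.
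- Once $1-\beta\le1/(32\bar\kappa^2)\le\beta x^2$, the next value is $1$.

This takes $O(\bar\kappa\log(e\bar\kappa\chi))$ steps.

When $\beta=1$, we have $N\succeq X+(I-X)^2\succeq\frac34I$. Lemma 1(ii) then gives the last inequality in (5). By Lemma 1(iii), $\operatorname{tr}((A-I)^2P)=\|Q^\top(W^+-W)\|_F^2$, which gives the other one. ∎

### A.3 Proof of Lemma 3

By (4), $\Upsilon^+=J\Upsilon\Lambda^{-1}$. Hence
$$
\Xi^+=S\,\Xi\,\Lambda^{-1},\qquad \Upsilon^+\Lambda=v\Upsilon+F^\top S\,\Xi. \tag{9}
$$
The first identity gives the formula for $\Theta_t$, and so $\|\Theta_t\|\le(1-\Delta)^t\|\Theta_0\|$. Also
$$
\|\Xi_t\|^2=1+\|\Theta_t\|^2\le\|\Xi_0\|^2\le\chi .
$$

Fix $i\le k$. Let $y\in\mathbb R^k$ be a unit vector supported on the first $i$ coordinates, and put $p=\Xi_ty$. Then $\|p\|\ge1$ and
$$
p^\top(\lambda_iI-S)p\le\sum_{r>k}(\lambda_i-\lambda_r)(u_r^\top p)^2\le\lambda_i\|\Theta_t\|^2. \tag{10}
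$$
These vectors $p$ span an $i$-dimensional subspace of the range of $Q$. The Courant–Fischer theorem gives $1-b_i/\lambda_i\le\|\Theta_t\|^2$.

For the last claim, let $y'=(\lambda_i\Lambda^{-1})^ty$, so $\|y'\|\le1$. For $r>k$ we have $u_r^\top p=(\lambda_r/\lambda_i)^t(\Theta_0y')_{r-k}$. Split the sum in (10) according to whether $\lambda_r\ge(1-\ell/t)\lambda_i$. This bounds it by
$$
\frac{\lambda_i\ell}t\|p\|^2+\lambda_i\chi e^{-2\ell}\le\frac{2\lambda_i\ell}t\|p\|^2 .
$$
Apply Courant–Fischer again. ∎

### A.4 Proof of Lemma 4

Let $U_j,\Xi_j,\Upsilon_j$ denote the first $j$ columns of $U,\Xi,\Upsilon$, and let $\Lambda_j$ be the leading $j\times j$ block of $\Lambda$.

**Step 1: an exact recursion.** Take the Gram matrix of the second identity in (9), and use $F\Upsilon=C^{-1}\Xi$. This gives
$$
\Lambda\Gamma^+\Lambda=v^2\Gamma+\Xi^\top\Omega\,\Xi,\qquad \Omega=v(C^{-1}S+SC^{-1})+SFF^\top S .
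$$
Since $vC^{-1}=I-WF^\top$ and $Z\preceq S$,
$$
\Omega=2S-Z+(SF-W)(SF-W)^\top\succeq0 .
$$
Also $\|\Omega\|\le2\lambda_1+\lambda_1^2/(4v)\le3\lambda_1\bar\kappa$.

On positive semidefinite $d\times d$ matrices, define
$$
h(Z')=\tfrac12\log\det\big(I+v^{-2}\Omega^{1/2}Z'\Omega^{1/2}\big).
$$
This function is increasing in the semidefinite order. Its gradient has operator norm at most $\|\Omega\|/(2v^2)$, so it is $\frac{3\bar\kappa^3}{2\lambda_1}$-Lipschitz in the nuclear norm.

Because $\Lambda$ is diagonal, the recursion restricts to leading blocks. Taking determinants,
$$
\phi_j^+-\phi_j=\sum_{i\le j}\log\frac v{\lambda_i}+h(Z^{(j)}),\qquad Z^{(j)}=\Xi_j\Gamma_j^{-1}\Xi_j^\top. \tag{11}
$$
Here $Z^{(j)}=W\,\Upsilon_j(\Upsilon_j^\top\Upsilon_j)^{-1}\Upsilon_j^\top W^\top\preceq Z$, with equality for $j=k$.

**Step 2: the full determinant.** By $\Upsilon^+=J\Upsilon\Lambda^{-1}$ and (6),
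$$
\phi_k^+-\phi_k=\log\frac{\det(vI+\pi B)}{\det\Lambda}\le\log\det(vB^{-1}+\pi)\le\sum_{i\le k}\Big(\frac v{b_i}-1\Big)+\operatorname{tr}\Pi. \tag{12}
$$
Comparing the equality in (12) with (11) shows that, for every $j$,
$$
h(Z^{(j)})\le h(Z)=\log\det(I+\pi B/v)\le k\log(1+\bar\kappa)\le k\ell. \tag{13}
$$

**Step 3: the smaller minors.** Fix $j<k$. We claim that
$$
\phi_j^+-\phi_j\le\sum_{i\le j}\Big(\frac v{b_i}-1\Big)+\operatorname{tr}(U_j^\top\Pi U_j)+\varepsilon_{j,t}. \tag{14}
$$
With $k\ell$ in place of $\varepsilon_{j,t}$, this follows from (11) and (13), since $\Pi\succeq0$ and $\log(v/\lambda_i)\le v/b_i-1$.

Let $\eta=\|\Xi_j-U_j\|$. By Lemma 3, $\eta\le\sqrt\chi\,(\lambda_{k+1}/\lambda_j)^t$. It remains to prove (14) with error $14k\bar\kappa^4\eta$. If $\eta>1$, this again follows from (13), because $\log(1+\bar\kappa)\le14\bar\kappa^4$. So assume $\eta\le1$, and set
$$
V=U_j^\top C^{-1}U_j,\qquad \widetilde Z=V^{-1}-vI\succeq0 .
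$$

Since $\|\Gamma_j^{-1}\|\le\lambda_1$, the difference $Z^{(j)}-U_j\Gamma_j^{-1}U_j^\top$ has operator norm at most $3\eta\lambda_1$ and nuclear norm at most $3k\eta\lambda_1$. Consequently,
$$
U_j\Gamma_j^{-1}U_j^\top+vI\preceq C+3\eta\lambda_1I\preceq(1+3\eta\bar\kappa)\,C .
$$
Invert, compress by $U_j$, and invert again. This gives $\Gamma_j^{-1}+vI\preceq(1+3\eta\bar\kappa)V^{-1}$. As $\|V^{-1}\|\le\|C\|\le2\lambda_1$, we obtain
$$
\Gamma_j^{-1}\preceq\widetilde Z+6\eta\bar\kappa\lambda_1I .
$$
Monotonicity and the Lipschitz bound now yield
$$
h(Z^{(j)})\le h(U_j\widetilde ZU_j^\top)+14k\bar\kappa^4\eta. \tag{15}
$$

Next, $U_j^\top C^{-2}U_j\succeq V^2$, so $U_j^\top FF^\top U_j\preceq V-vV^2=V\widetilde ZV$. Using $SU_j=U_j\Lambda_j$,
$$
U_j^\top\Omega U_j\preceq v(V\Lambda_j+\Lambda_jV)+\Lambda_jV\widetilde ZV\Lambda_j .
$$
With $\widetilde J=vI+\widetilde Z^{1/2}V\Lambda_j\widetilde Z^{1/2}$, it follows that
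$$
v^2I+\widetilde Z^{1/2}U_j^\top\Omega U_j\widetilde Z^{1/2}\preceq\widetilde J^\top\widetilde J .
$$
Moreover, $\det\widetilde J=\det(vI+\widetilde ZV\Lambda_j)$ and $\widetilde ZV=I-vV=U_j^\top\Pi U_j$. Therefore
$$
\sum_{i\le j}\log\frac v{\lambda_i}+h(U_j\widetilde ZU_j^\top)\le\log\det\big(v\Lambda_j^{-1}+U_j^\top\Pi U_j\big)\le\sum_{i\le j}\Big(\frac v{\lambda_i}-1\Big)+\operatorname{tr}(U_j^\top\Pi U_j).
$$
Together with (11), (15) and $b_i\le\lambda_i$, this proves (14).

**Step 4: summing over $j$.** Let $\widehat S=\sum_{i\le d}\max\{\lambda_i,\lambda_k\}\,u_iu_i^\top$. Then
$$
\sum_{j=i}^ka_j=\lambda_i-v_\star,\qquad \sum_{j<k}a_jU_jU_j^\top+a_kI=\widehat S-v_\star I .
$$
So (12) and (14) give
$$
\Phi^+-\Phi\le\sum_{i\le k}(\lambda_i-v_\star)\Big(\frac v{b_i}-1\Big)+\operatorname{tr}\big[\Pi(\widehat S-v_\star I)\big]+\sum_{j<k}a_j\varepsilon_{j,t}.
$$
The first sum equals
$$
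\operatorname{tr}\big[(vB^{-1}-I)(B-v_\star I)\big]+v\sum_{i\le k}(\lambda_i/b_i-1)-\zeta .
$$
For the middle term, use $\Pi\preceq QQ^\top$, $\widehat S\succeq S$ and $\operatorname{tr}(Q^\top\widehat SQ)\le\operatorname{tr}\Lambda$. They give $\operatorname{tr}[\Pi(\widehat S-S)]\le\zeta$, so that term is at most $\operatorname{tr}[\pi(B-v_\star I)]+\zeta$. Add the two estimates and recall that $A^{-1}=vB^{-1}+\pi$. ∎

### A.5 Proof of Lemma 5

Define
$$
G=I-A^{-1}=v(K^{-1}-B^{-1}),\qquad H=A+A^{-1}-2I=GAG\succeq0,
$$
and $D_s=D(B,K)+D(K,B)$. Then $A-I=G+H$ and $\operatorname{tr}[G(B-K)]=vD_s$. The left side of the lemma therefore equals
$$
-\big(\mathcal D+v_\star\operatorname{tr}H\big),\qquad\text{where }\ \mathcal D=vD_s-\operatorname{tr}(HK).
$$

First, $\mathcal D\ge0$. Indeed, $B-K=KGB/v$ and $A\preceq B/v$, so
$$
vD_s=\operatorname{tr}(GKG\,B/v)\ge\operatorname{tr}(GKG\,A)=\operatorname{tr}(HK).
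$$

Second, we claim that
$$
\operatorname{tr}(HP)\le2v\operatorname{tr}H+2\operatorname{tr}\big((A-I)^2P\big). \tag{16}
$$
Let $y$ be a unit eigenvector of $A^{-1}$ with eigenvalue $\alpha$. The corresponding eigenvalues of $H$ and $(A-I)^2$ are $(\alpha-1)^2/\alpha$ and $(\alpha-1)^2/\alpha^2$. If $\alpha\le2$, the first is at most twice the second.

If $\alpha>2$, put $f=(\alpha I-\pi)y=vB^{-1}y$. We know that $\pi$ commutes with $P$, that $0\preceq\pi\preceq I$, and that $P\preceq B$ by (5). Hence
$$
(\alpha-1)^2\,y^\top Py\le f^\top Pf\le f^\top Bf=v\,f^\top y\le v\alpha ,
$$
so $y^\top Py\le2v$. Summing over an orthonormal eigenbasis proves (16).

Since $K=P+vI$, inequality (16) gives
$$
vD_s\le\mathcal D+3v\operatorname{tr}H+2\operatorname{tr}\big((A-I)^2P\big).
$$
Multiply by $\underline v/(3v)\le1/3$. The lemma follows from $\mathcal D\ge0$, $\underline v\le v_\star$ and $D(B,K)\le D_s$. ∎

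### A.6 Proof of Lemma 6

By Lemma 1(iii), the second term of $\Psi$ changes by
$$
\operatorname{tr}\big((A-I)P\big)+\tfrac12\|W^+-W\|_F^2 .
$$
With $r=v^+/v$, the third term changes by $d(v-v_\star)(r-1)+d\,v_\star\psi(r)$. By Lemma 1(iii), this equals
$$
(v-v_\star)\operatorname{tr}(A-I)-(d-k)\frac{(v-v_\star)^2}v+\frac{v-v_\star}v(\zeta-\omega)+d\,v_\star\psi(r).
$$
By Lemma 1(ii), the last two terms sum to at most $\zeta+v_\star(\omega/v+d\psi(r))\le\zeta+v_\star g$.

Add Lemma 4. The three traces combine into the left side of Lemma 5. That lemma, (5) and $v_\star\le\rho v$ give
$$
\Psi^+-\Psi\le-\frac{\underline v}3D(B,K)-(d-k)\frac{(v-v_\star)^2}v+3\rho vg+\zeta+v\sum_{i\le k}\Big(\frac{\lambda_i}{b_i}-1\Big)+\sum_{j<k}a_j\varepsilon_{j,t}.
$$
On the other hand, Lemma 1(iv) and $\psi(s)\le(s-1)^2/s$ give
$$
\frac{\underline v}3\mathcal E\le\frac{\underline v}3D(B,K)+(d-k)\frac{(v-v_\star)^2}v+\zeta .
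$$
For $t\ge4\ell$, Lemma 3 gives $\zeta\le2k\lambda_1\ell/t$ and $\lambda_i/b_i-1\le4\ell/t$. Add the last two displays and use $v\le\lambda_1$. ∎

### A.7 Proof of Lemma 7

Put $\mathcal E'=D(B,K)+(d-k)\psi(v_\star/v)$. The hypothesis on $\zeta$ gives $b_k\ge(1-c_0\delta^2)\lambda_k\ge\underline v/2$. Hence $\sum_i\log(\lambda_i/b_i)\le2\zeta/\underline v$, and Lemma 1(iv) yields
$$
|\mathcal E-\mathcal E'|\le2\zeta/\underline v,\qquad \mathcal E'\le3c_0\delta^2. \tag{17}
$$
The quantity $D(B,K)$ is the sum of $\psi$ over the eigenvalues of $K^{-1}B$. So, for small enough $c_0$, these eigenvalues and the ratios $v_\star/v$ and $\lambda_k/b_k$ all lie in $[e^{-\delta/6},e^{\delta/6}]$.

Let $E=I-K^{1/2}B^{-1}K^{1/2}$, so $\|E\|\le1/5$. On the interval above, $\psi(s)$ is comparable to both $(s-1)^2$ and $(1/s-1)^2$. Thus $D(B,K)$ is comparable to $\|E\|_F^2$. Since $\|K-B\|\le\lambda_1\|E\|$, the second claim follows from (17).

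For the first claim, let $x_1,\dots,x_k$ be the eigenvalues of $vK^{-1}$. They satisfy
$$
\frac1{2\kappa}\le x_i\le e^{\delta/2}(1-\delta)\le1-\frac\delta3,\qquad\text{so}\qquad \frac1{x_i(1-x_i)}\le2\kappa+\frac3\delta .
$$
In an eigenbasis of $K$, the matrix $G=I-A^{-1}$ has entries $\sqrt{x_ix_j}\,E_{ij}$, and $P=v\operatorname{diag}((1-x_i)/x_i)$. As $\|G\|\le1/5$, we have $(A-I)^2=G^2(I-G)^{-2}\succeq\frac23G^2$. By (5),
$$
2g\ge\frac{\operatorname{tr}(G^2P)}v=\sum_{i,j}\frac{x_i(1-x_j)+x_j(1-x_i)}2E_{ij}^2\ge\min_ix_i(1-x_i)\,\|E\|_F^2 .
$$
The last step is the arithmetic–geometric mean inequality. Thus $D(B,K)\lesssim(\kappa+1/\delta)g$.

It remains to bound the noise term. With $r=v^+/v$, Lemma 1(iii) reads
$$
(d-k)(v_\star/v-1)=d(r-1)-\operatorname{tr}(A-I)-\zeta/v+\omega/v .
$$
The terms on the right are bounded as follows:

- Since $d\psi(r)\le g\le\mathcal E\le c_0$, we have $d^2(r-1)^2\lesssim dg$.
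- By Cauchy–Schwarz and (5), $[\operatorname{tr}(A-I)]^2\le\operatorname{tr}((A-I)^2P)\operatorname{tr}(P^{-1})\le4kg/\delta$.
- We have $\omega/v\le g\le1$ and $\zeta/v\le\zeta/\underline v\le1$.

Square the identity and divide by $d-k$. This gives $(d-k)\psi(v_\star/v)\lesssim g/\delta+\zeta/\underline v$. The first claim now follows from (17). ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

**Step 1: a crude bound on the error.** Let $t\ge1$. By Lemmas 1 and 2, $\|K\|\le2\chi\lambda_1$. Also $\operatorname{tr}(K^{-1}B)+\zeta/v\le k\lambda_1/v$. So (7) gives
$$
\mathcal E\le k\log(2\chi\kappa)+\frac{k\lambda_1}v+(d-k)\psi(v_\star/v).
$$
By Lemma 1(i),
$$
v\,\psi(v_\star/v)\le(v-v_\star)\log(v/v_\star)\le\frac{k\lambda_1}d\log\bar\kappa .
$$
Hence
$$
v_t\mathcal E_t\le2k\lambda_1\ell,\qquad \mathcal E_t\le2k\bar\kappa\ell\qquad(t\ge1). \tag{18}
$$

Let $t_0=\max\{t_1,\lceil4\ell\rceil\}$. We will prove
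$$
\mathcal E_T\lesssim k\kappa\,(t_0\ell+\ell^3)/T. \tag{19}
$$
This implies the theorem, since $t_0\lesssim\kappa^{m-1}\ell$ by Lemma 2. If $T\le2t_0$, then (19) follows from (18). It is also immediate if $\mathcal E_T\le1/T$. Assume that neither holds.

**Step 2: the potential at time $t_0$.** Put $y_t=\sqrt{\lambda_1}\|\Upsilon_t\|$, so $y_0\le\sqrt\chi$. For all $t\ge0$ we have $v_t\le\chi\lambda_1$ and $\lambda_1/v_t\le\chi\bar\kappa$. Use (9), with $\|F\|^2\le1/(4v)$, $\|\Xi\|^2\le\chi$ and $\lambda_1/\lambda_k\le\kappa$, to get
$$
y_{t+1}\le\chi\kappa\,y_t+\chi\kappa\sqrt{\bar\kappa}.
$$
Thus $1+y_{t+1}\le2\chi\bar\kappa^2(1+y_t)$. At time $t_0$ it follows that $\phi_j\le k\log(1+y_{t_0})\lesssim kt_0\ell$ for every $j$. The weights $a_j$ sum to at most $\lambda_1$.

The other two terms of $\Psi_{t_0}$ satisfy
$$
\|W\|_F^2\le k\lambda_1,\qquad d\,v_\star\psi(v/v_\star)\le d\,(v-v_\star)^2/v\le\rho k\lambda_1 .
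$$
Therefore $\Psi_{t_0}\lesssim k\lambda_1t_0\ell$.

**Step 3: the accumulated errors.** All sums over $t$ run over $t_0\le t<T$. By (18), $1-s\le\log(1/s)$ and $\mathcal E_T>1/T$,
$$
\sum_tv_tg_t\le2k\lambda_1\ell\sum_t\Big(1-\frac{\mathcal E_{t+1}}{\mathcal E_t}\Big)\le2k\lambda_1\ell\,\log\frac{\mathcal E_{t_0}}{\mathcal E_T}\lesssim k\lambda_1\ell^2 .
$$
Also $\sum_t8k\lambda_1\ell/t\le8k\lambda_1\ell^2$.

Let $s_j=\lambda_j-\lambda_{k+1}$. We have $(\lambda_{k+1}/\lambda_j)^t\le e^{-ts_j/\lambda_1}$ and $14\bar\kappa^4\sqrt\chi\le e^{4\ell}/T$. So $\varepsilon_{j,t}\le k/T$ once $t\ge4\ell\lambda_1/s_j$, and
$$
\sum_t\varepsilon_{j,t}\le k+k\ell\,f(s_j),\qquad f(s)=\min\{T,4\ell\lambda_1/s\},
$$
with $f(0)=T$. The function $f$ is nonincreasing, and $a_j=s_j-s_{j+1}$ for $j<k$. Hence
$$
\sum_{j<k}a_jf(s_j)\le\int_0^{\lambda_1}f(s)\,ds\le\lambda_1+4\ell\lambda_1\log T\le5\lambda_1\ell^2 .
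$$
It follows that $\sum_t\sum_{j<k}a_j\varepsilon_{j,t}\le6k\lambda_1\ell^3$.

**Step 4: telescoping.** Sum Lemma 6, using $\Psi_T\ge0$, $\mathcal E_t\ge\mathcal E_T$ and $T-t_0\ge T/2$. We obtain $\underline v\,T\mathcal E_T\lesssim k\lambda_1(t_0\ell+\ell^3)$, which is (19). ∎

### B.2 Proof of Theorem 2

Let $C_1\ge1$ be the hidden factor in Lemma 7. Put $\epsilon'=c_1\delta^2\epsilon^2/C_1$, where $c_1\le c_0$ is a small absolute constant. By Lemma 3, $\zeta_t/\underline v\le k\bar\kappa\chi(1-\Delta)^{2t}$. Theorem 1 and Lemmas 2 and 3 therefore give a time $t_2\ge t_1$, with
$$
t_2\lesssim\frac{k\kappa^m}{\delta^2}\ell_\star^3+\frac1\Delta\Big(\ell_\star+\log\frac1\epsilon\Big),
$$
such that for all $t\ge t_2$,
$$
\mathcal E_t\le c_0\delta^2,\qquad C_1\zeta_t/\underline v\le\epsilon'/2,\qquad \|\Theta_t\|^2\le\epsilon' .
$$
Whenever $t\ge t_2$ and $\mathcal E_t\ge\epsilon'$, Lemma 7 gives
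$$
\mathcal E_{t+1}\le\Big(1-\frac1{2C_1(\kappa+1/\delta)}\Big)\mathcal E_t .
$$
So the error is at most $\epsilon'$ after $\lceil2C_1(\kappa+1/\delta)\log(1/\epsilon')\rceil$ further steps, and it stays so by monotonicity. Since $\delta\ge\Delta$, this gives the stated bound on $t_\epsilon$.

From then on, Lemma 7 gives
$$
\|K-B\|\le\lambda_1\sqrt{2c_1}\,\epsilon,\qquad |v-v_\star|\le v_\star\sqrt{2c_1}\,\epsilon .
$$
Hence $Z=Q(K-vI)Q^\top$ is within $2\lambda_1\sqrt{2c_1}\,\epsilon$ of $QQ^\top(S-v_\star I)QQ^\top$. Since $\|QQ^\top-UU^\top\|\le\|\Theta\|$, the latter is within $2\lambda_1\sqrt{\epsilon'}$ of $UU^\top(S-v_\star I)UU^\top=W_\star W_\star^\top$. The parameter bounds follow for small enough $c_1$.

In particular, $\mathcal E_t$ decays geometrically. By (5), so does $\|W_{t+1}-W_t\|_F$, and thus $W_t$ converges.

Finally, if $U^\top W_0$ is singular, then (4) shows that $U^\top Z_tU$ is singular for every $t$. It cannot converge to $\Lambda-v_\star I\succ0$. ∎

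### B.3 The random start

For (2), we have $\lambda_1/d\le v_0=\|W_0\|^2\le\lambda_1$. Hence
$$
\chi\le d\,\|\mathsf G\|_F^2\,\|(U^\top\mathsf G)^{-1}\|_F^2 .
$$
By Markov's inequality, $\|\mathsf G\|_F^2\le2dk/p$ with probability at least $1-p/2$.

The matrix $U^\top\mathsf G$ is a $k\times k$ standard Gaussian matrix. The squared Frobenius norm of its inverse is $\sum_ir_i^{-2}$, where $r_i$ is the distance from row $i$ to the span of the other rows. Each $r_i$ is distributed as the absolute value of a standard Gaussian. So all of them exceed $p/(2k)$ with probability at least $1-p/2$. On both events, $\chi\le8d^2k^4/p^3$. ∎

## C Proof of Theorem 3

**Part (a).** Let $S$ have eigenvalues $\lambda$, $\lambda(1-\frac1{2T})$ and $1$, with multiplicities $k$, $k$ and $\lceil k\lambda\rceil$. Then $1\le v_\star\le2$, so $\kappa\in[\lambda/2,\lambda]$.

We first bound $\mathcal E$ below by $\zeta$. Minimizing over $v$ and using $\zeta\le k\lambda\le(d-k)v_\star$,
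$$
(d-k)\psi(v_\star/v)+\frac\zeta v\ge(d-k)\log\Big(1+\frac\zeta{(d-k)v_\star}\Big)\ge\frac\zeta{2v_\star}\ge\frac\zeta4 .
$$
Each $b_i$ lies in $[1,\lambda]$. By convexity and $\lambda\ge32$,
$$
\log\frac\lambda{b_i}\le\frac{\log\lambda}{\lambda-1}(\lambda-b_i)\le\frac{\lambda-b_i}8 .
$$
Lemma 1(iv) therefore gives $\mathcal E\ge\zeta/8$.

Let $q(s)=s/(1+s)$. At time $T$,
$$
\zeta_T=\operatorname{tr}\big(Q^\top(\lambda I-S)Q\big)\ge\frac\lambda{2T}\|U_\perp^\top Q\|_F^2=\frac\lambda{2T}\operatorname{tr}q(\Theta_T^\top\Theta_T).
$$
Let $\Theta'$ be the top $k\times k$ block of $\Theta_0$. Since $(1-\frac1{2T})^T\ge\frac12$, Lemma 3 gives $\Theta_T^\top\Theta_T\succeq\frac14\Theta'^\top\Theta'$. The function $q$ is increasing and $q(s/4)\ge q(s)/4$, so
$$
\zeta_T\ge\frac\lambda{8T}\operatorname{tr}q(\Theta'^\top\Theta').
$$
Under (2), $\Theta'=\mathsf G_2\mathsf G_1^{-1}$ for independent $k\times k$ standard Gaussian matrices $\mathsf G_1$ and $\mathsf G_2$. Thus
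$$
\operatorname{tr}q(\Theta'^\top\Theta')=\operatorname{tr}\big[\mathsf G_2^\top\mathsf G_2(\mathsf G_1^\top\mathsf G_1+\mathsf G_2^\top\mathsf G_2)^{-1}\big],
$$
which has mean $k/2$ by symmetry. We conclude that $\mathbb E\,\mathcal E_T\ge k\lambda/(128T)\ge k\kappa/(128T)$.

**Part (b).** The point $(W_\star,v_\star)$ is fixed by (3). The map $(W,v)\mapsto\Theta$ has surjective derivative there, and it carries the EM step to the linear map $\Theta\mapsto\Lambda_\perp\Theta\Lambda^{-1}$. So every eigenvalue of this linear map is an eigenvalue of the Jacobian. One of them is $\lambda_{k+1}/\lambda_k=1-\Delta$.

For the other eigenvalue, restrict to the invariant family of aligned loadings. Linearize (3) at $w_j^2=\lambda_j-v_\star$ and $v=v_\star$. With $\dot c_j=2w_j\dot w_j+\dot v$,
$$
\dot w_j^+=\dot w_j-\frac{v_\star w_j}{\lambda_j^2}\dot c_j,\qquad
\dot v^+=\dot v-\frac{v_\star^2}d\Big(\frac{(d-k)\dot v}{v_\star^2}+\sum_{j\le k}\frac{\dot c_j}{\lambda_j^2}\Big).
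$$
This map is $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c$ and $\mathcal I_o$ are the positive definite matrices of the respective quadratic forms
$$
\frac2{v_\star}\sum_{j\le k}\dot w_j^2+\frac{d\,\dot v^2}{v_\star^2}\qquad\text{and}\qquad\sum_{j\le k}\frac{\dot c_j^2}{\lambda_j^2}+\frac{(d-k)\dot v^2}{v_\star^2}.
$$
In the direction where only $\dot w_1$ is nonzero, the ratio of the second form to the first is $2v_\star(\lambda_1-v_\star)/\lambda_1^2\le2/\kappa$. So the smallest eigenvalue of $\mathcal I_c^{-1}\mathcal I_o$ lies in $(0,2/\kappa]$, and the Jacobian has an eigenvalue in $[1-2/\kappa,1)$. ∎
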